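# Covering arrays with polynomial overhead: deterministic categorical designs that fill every projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A design for $d$ categorical features should be diverse on whichever $k$ features turn out to matter. A design with covering radius zero on every $k$ features is called a covering array, or a universal set. For binary features, random sampling gives one with $O(k2^k\log d)$ points. The deterministic construction of Naor, Schulman and Srinivasan (1995) has $2^kk^{O(\log k)}\log d$ points. We reduce its quasi-polynomial overhead to a polynomial. For every prime power $q$, we deterministically construct a $q$-ary covering array with $q^kk^{O(1)}\log d$ points in time $q^kk^{O(1)}d\log d$. For fixed $q$, this size is optimal up to the factor $k^{O(1)}$. We also treat positive radii over any fixed alphabet. In time $2^{O(k)}d\log d$ we construct a design that has a prescribed covering radius on every $k$ features and exceeds the sphere-covering bound by a factor of only $k^{O(\log^*k)}\log d$.

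## 1. Introduction

Malherbe et al. (2024) ask for space-filling designs on categorical spaces that can be computed efficiently and come with guarantees. They motivate the question by data collection and hyperparameter tuning. Their algorithm GIPPR solves one integer program per point and approximates the optimal covering radius on $\{0,1\}^d$ within a factor two.

For large $d$ this guarantee says little. By Hoeffding's inequality, every design of $n$ points has covering radius at least $d/2-\sqrt{(d\ln n)/2}$, so no small design fills the whole space. Small designs are useful because an objective often depends on only a few features, which are unknown in advance (Bergstra & Bengio, 2012). The design should then fill every projection on $k$ features. If each of these projections has covering radius zero, the design contains a global optimum of every objective that depends on at most $k$ features.

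Random sampling shows how small such a design can be, but the direct check of a sample takes about $d^k$ steps. To our knowledge, all earlier deterministic constructions lose a superpolynomial factor in $k$, in size or in running time, already for binary features. Our contributions are as follows.

1. We construct covering arrays over every prime-power alphabet, losing only a polynomial factor in $k$ in both size and time (Theorem 4.2). The construction extends to features with different, bounded cardinalities (Corollary 4.3).
2. Over a fixed alphabet, we hit every member of a permutation-invariant family of $2^{O(k)}$ targets on every $k$ features. The size overhead is $k^{O(\log^*k)}\log d$ and the time is $2^{O(k)}d\log d$ (Theorem 4.5).
3. We deduce nested designs with near-optimal covering radius on all projections, and designs of dispersion at most $\varepsilon$ whose size is almost linear in $1/\varepsilon$ (Corollaries 4.6 and 4.7).

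**Related continuous works.** Good projections are a standard requirement for computer experiments. Latin hypercubes (McKay et al., 1979) control the one-dimensional projections, and maximum projection designs (Joseph et al., 2015) optimize a criterion involving all of them. Ullrich & Vybíral (2022) use universal sets to build point sets of small dispersion in $[0,1]^d$.

**Related discrete works.** The closest work is that of Naor et al. (1995). They hash the features to $k^2$ columns, split the columns into $O(\log k)$ pieces, solve each piece by exhaustive search, and take products. Each piece costs a polynomial factor. Without the splitting the overhead is polynomial, but the search takes time $k^{O(k)}$ (see also Alon et al., 2006).

| Binary covering array | Size | Time |
|---|---|---|
| Hashing and greedy search | $2^kk^{O(1)}\log d$ | $k^{O(k)}d\log d$ |
| Naor et al. (1995) | $2^kk^{O(\log k)}\log d$ | $2^kk^{O(\log k)}d\log d$ |
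| Theorem 4.2 | $2^kk^{O(1)}\log d$ | $2^kk^{O(1)}d\log d$ |

The second row is the standard tool in parameterized algorithms (Cygan et al., 2015, Chapter 5). Bshouty & Gabizon (2017) use the splitting method for cover-free families.

Our arrays are unions of linear spaces, as in the covering perfect hash families of Sherwood et al. (2006) and Colbourn et al. (2018). We use the rank condenser of Gabizon & Raz (2008) and the duality between linear condensers and extractors (Cheraghchi, 2010). The positive-radius problem was studied by Colbourn et al. (2010). Hitting sets of size polynomial in $1/\varepsilon$ are known for boxes (Linial et al., 1997) and for halfspaces (Rabani & Shpilka, 2010). Shrinking a set of collisions in $O(\log^*k)$ rounds is familiar from parallel hashing (Gil et al., 1991).

## 2. Projected designs: problem statement and diversity measures

### 2.1. Problem statement and notations

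**Setup.** Let $\Sigma$ be an alphabet of size $q\ge2$, and let $2\le k\le d$. A design is a finite list $D$ of points of $\Sigma^d$. We seek a deterministic algorithm that outputs a small design whose restriction $D|_I$ is diverse for every set $I$ of $k$ features.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log^*$ is the iterated logarithm. The Hamming distance is $d_H$, and $V(k,r)=\sum_{i\le r}\binom ki(q-1)^i$ is the volume of a ball in $\Sigma^k$. The density of a set is its uniform probability.

When $q$ is a prime power, $\mathbb F$ is the field of order $q$, and field operations have unit cost. We write $\mathbb F^I$ for the span of the unit vectors $e_i$ with $i\in I$. A map $f:[a]\to[b]$ induces a linear map $S_f:\mathbb F^a\to\mathbb F^b$ by $S_fe_i=e_{f(i)}$.

When $b$ is a power of two, we use the standard pairwise independent family of $(ab)^{O(1)}$ maps $[a]\to[b]$, obtained by truncating affine maps over a binary field.

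### 2.2. Diversity measures

**Definition 2.1. (Projected covering radius).**
$$\mathtt{CR}_k(D)=\max_{|I|=k}\ \max_{x\in\Sigma^I}\ \min_{z\in D}d_H(x,z|_I).$$

For $k=d$ this is the covering radius used by Malherbe et al. (2024). A design with $\mathtt{CR}_k(D)=0$ is a *covering array of strength $k$*. We write $\mathtt{CR}^*_m(k)$ for the smallest covering radius of $m$ points in $\Sigma^k$. It is the best that one could achieve if the relevant features were known.

**Definition 2.2. (Dispersion).** The dispersion of $D$ is the largest density of a box $A_1\times\dots\times A_d$, with $A_i\subseteq\Sigma$, that contains no point of $D$.

## 3. Optimal projected designs: size bounds and exhaustive construction

The facts in this section are standard. Proofs are in Appendix A.

### 3.1. Size of optimal designs

**Proposition 3.1. (Bounds on the optimal size).** *The smallest size $n^*$ of a design with $\mathtt{CR}_k(D)\le r$ satisfies*
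$$\frac{q^k}{V(k,r)}\le n^*\le\left\lceil\frac{q^k}{V(k,r)}\,k\ln(qd)\right\rceil .$$
*For $r=0$, we also have $n^*\ge q^{k-2}\log_q(d-k+2)$.*

### 3.2. Construction by exhaustive search

**Hashing.** The following result reduces the number of features to $k^2$. We use it without proof (Naor et al., 1995; Cygan et al., 2015, Chapter 5).

**Lemma 3.2. (Splitters).** *In time $k^{O(1)}d\log d$ one can construct $k^{O(1)}\log d$ maps $[d]\to[k^2]$ such that every $k$-subset of $[d]$ is mapped injectively by one of them.*

**Greedy search.** Any explicit list of requirements can be handled by the method of conditional expectations.

**Lemma 3.3. (Greedy search).** *Consider at most $M\ge2$ events in $\Sigma^n$, each of density at most $\eta\in(0,1)$. Suppose that their conditional probabilities given any prefix can be computed in time $t$. In time $Mt\cdot\mathrm{poly}(q,n,T)$ one can find $T$ points with either of the following guarantees.*

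*(a) If $T>\ln M/(1-\eta)$, no event contains all the points.*

*(b) If $T\ge(\log_2M)/\eta$, each event contains at most $3\eta T$ of the points.*

**Lemma 3.4. (Greedy search for matrices).** *Consider a list of at most $M\ge2$ subspaces of $\mathbb F^n$, each of dimension at most $m\le n$.*

*(a) One can find $T=O(\log M)$ matrices with $m$ rows such that, on each subspace, one of them is injective.*

*(b) For $\eta\in(0,1)$ and any integer $T\ge(\log_2M)/\eta$, one can find $T$ matrices with $m+\lceil\log_2(1/\eta)\rceil$ rows such that, on each subspace, all but at most $3\eta T$ are injective.*

*In both cases the time is $M\cdot\mathrm{poly}(q,n,T)$.*

After hashing there are still $\binom{k^2}{k}=k^{\Theta(k)}$ sets of features. The algorithms below avoid listing them.

## 4. Efficient algorithms for projected designs

Proofs for this section are in Appendix B.

### 4.1. The HSR algorithm for covering radius zero

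**Algorithm statement.** If a $k\times d$ matrix $A$ is injective on $\mathbb F^I$, then its $q^k$ row combinations show every pattern on $I$. It is therefore enough to find a short list of matrices that contains such an $A$ for every $I$. After applying Lemma 3.2, Algorithm 1 builds the list in three stages.

- *Hash.* Merge the columns into about $k\ln^2k$ buckets. Few features collide, so the collisions can be handled by exhaustive search.
- *Split.* Divide the buckets into about $\sqrt{\ln k}$ pieces. Guess the number of occupied buckets in each piece only approximately. There are then few guesses, but the matrix has $\Delta$ rows too many, with $\Delta$ slightly below $\sqrt k$.
- *Repair.* Remove the extra rows, which would otherwise cost a factor $q^\Delta$.

> **Algorithm 1** Hash, Split and Repair (HSR)
>
> **Require:** $d$, $k$, $q$. The parameters $B,P,\Delta$, the lists of matrices, and two elementary special cases are given in Appendix B.1.
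>
> 1. **for** all maps $f:[d]\to[k^2]$, $h:[k^2]\to[B]$ and $\pi:[B]\to[P]$ in the hash families **do**
> 2. &emsp;**for** all guesses of the number $r$ of occupied buckets and of the rounded loads of the pieces **do**
> 3. &emsp;&emsp;**for** all listed collision matrices $C$ with $k-r$ rows, bucket matrices $G$ with $r+\Delta$ rows, and repair matrices $R$ with $k$ rows **do**
> 4. &emsp;&emsp;&emsp;Add to $D$ the row space of $A=R\begin{pmatrix}C\\ GS_h\end{pmatrix}S_f$.
> 5. **Return** $D$.

**Theoretical analysis.** The repair stage is affordable because its search is exponential only in $\Delta^2\log k$, although it must work for an arbitrary subspace of dimension $k$.

**Lemma 4.1. (Repair).** *Let $1\le\Delta<n$ and $q\le n^4$. In time $n^{O(\Delta^2)}$ one can construct $n^{O(1)}$ matrices of size $(n-\Delta)\times n$ such that, on every subspace of $\mathbb F^n$ of dimension $n-\Delta$, one of them is injective.*

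**Theorem 4.2. (Covering arrays with polynomial overhead).** *Let $q$ be a prime power and $2\le k\le d$. A deterministic algorithm constructs $k^{O(1)}\log d$ matrices in $\mathbb F^{k\times d}$ such that every $k$ columns are linearly independent in one of them. It runs in time $2^{o(k)}+k^{O(1)}d\log d$.*

*The union $D$ of their row spaces satisfies*
$$\mathtt{CR}_k(D)=0,\qquad |D|\le q^kk^{O(1)}\log d,$$
*and can be listed in time $q^kk^{O(1)}d\log d$. All implied constants are absolute.*

By Proposition 3.1, for fixed $q$ no covering array is smaller by more than a factor $k^{O(1)}$.

**Corollary 4.3. (Different cardinalities).** *Fix $v\ge2$. Let feature $i$ have $v_i$ levels, where $2\le v_i\le v$, and let $0<\varepsilon\le1/4$. One can deterministically construct a design of size at most*
$$n=\varepsilon^{-1}(\ln(1/\varepsilon))^{O_v(1)}\log d,$$
*in time $O(nd)$, that shows every combination of levels on every set $I$ with $\prod_{i\in I}v_i\le1/\varepsilon$.*

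*Remark 4.4.* **(Numerical complexity).** The design need not be stored. After preprocessing in time $2^{o(k)}+k^{O(1)}d\log d$, each point is one vector-matrix product.

### 4.2. The NHC algorithm for every covering radius

**Algorithm statement.** Hamming balls and boxes are not linear spaces, so the repair stage does not apply to them. Algorithm 2 instead repeats the hashing stage at $J=O(\log^*k)$ nested resolutions. Identify $\Sigma$ with $\mathbb Z_q$. Each feature receives a binary string, and its value is a sum of table entries indexed by prefixes of that string.

The search for the tables at a given resolution only has to consider features that still collide at the previous one. There are so few of these that their longer labels can be enumerated.

> **Algorithm 2** Nested Hashing Cover (NHC)
>
> **Require:** $d$, $k$, $q$, and a family of targets of density at least $\varepsilon$. Put $K=\lceil k\log_2q\rceil$. The prefix lengths $b_j$ and the tests are given in Appendix B.2.
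>
> 1. For $1\le j\le J$ and $0\le a\le K$, find a set $Y_{j,a}$ of tables $\{0,1\}^{b_j}\to\mathbb Z_q$ that meets every level-$j$ test of density at least $2^{-a}$.
> 2. **for** all hash maps $h:[d]\to\{0,1\}^{b_J}$ in the family **do**
> 3. &emsp;**for** all $(a_j)$ with $2^{\sum_ja_j}\le(4K+4)^J/\varepsilon$, and all $y_j\in Y_{j,a_j}$ **do**
> 4. &emsp;&emsp;Add to $D$ the point with coordinates $z_i=\sum_jy_j(\text{first }b_j\text{ bits of }h(i))$.
> 5. **Return** $D$.

**Theoretical analysis.** In the next three statements $q\ge2$ is any fixed integer, and implied constants may depend on it.

**Theorem 4.5. (Permutation-invariant targets).** *Fix $c>0$. Let $\mathcal E$ be a given list of at most $2^{ck}$ subsets of $\Sigma^k$, closed under permutations of the coordinates, each of density at least $\varepsilon>0$. In time $2^{O(k)}d\log d$, NHC outputs a design with*
$$|D|\le\varepsilon^{-1}k^{O(\log^*k)}\log d$$
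*such that $D|_I$ meets $E$ for every $k$-set $I$ and every $E\in\mathcal E$. The constants depend only on $q$ and $c$.*

**Corollary 4.6. (Covering radius of all projections).** *There is a factor $\Gamma=k^{O(\log^*k)}\log d$ such that the following can be constructed deterministically in time $2^{O(k)}d\log d$.*

*(a) For each $0\le r\le k$, a design with $\mathtt{CR}_k\le r$ and at most $\Gamma q^k/V(k,r)$ points.*

*(b) A single sequence in which, for every $m\ge1$, some prefix of at most $\Gamma m$ points has $\mathtt{CR}_k\le\mathtt{CR}^*_m(k)$.*

Thus, with $\Gamma$ times as many points, one sequence does as well as an optimal design built with knowledge of the relevant features.

**Corollary 4.7. (Dispersion).** *For $0<\varepsilon\le1/4$, a design in $\Sigma^d$ with dispersion at most $\varepsilon$ and size*
$$\varepsilon^{-1}(\ln(1/\varepsilon))^{O(\log^*(1/\varepsilon))}\log d$$
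*can be constructed deterministically in time $\varepsilon^{-O(1)}d\log d$.*

## 5. Discussion and Conclusion

Over prime-power or bounded alphabets, a deterministic guarantee of seeing every pattern on every $k$ features costs only a polynomial factor more than random sampling. For positive radii we did not reach a polynomial factor: the overhead is $k^{O(\log^*k)}$, and the time $2^{O(k)}$ may greatly exceed the size of the design.

The results are asymptotic. We have not optimized the exponents, and we make no claim about performance at small $k$. Three questions remain:

1. Can the $\log^*k$ be removed from Theorem 4.5?
2. Can the matrices of Theorem 4.2 be built in time polynomial in $k$ over $\mathbb F_2$?
3. Do perfect hash families admit a similar construction with polynomial overhead?

## A. Supplementary material for Section 3

**Proof of Proposition 3.1.** Each point covers $V(k,r)$ patterns on a given $I$, which gives the first lower bound.

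A pair $(I,x)$ is left uncovered by $n$ uniform points with probability at most $\exp(-nV(k,r)/q^k)$. There are fewer than $(qd)^k$ pairs, so a union bound gives the upper bound.

For $r=0$, fix any of the $q^{k-2}$ patterns on the first $k-2$ features. On the design points with this pattern, the other $d-k+2$ columns must be pairwise different. Hence there are at least $\log_q(d-k+2)$ such points. ∎

**Proof of Lemma 3.3.** Give the events nonnegative weights. Fix the symbols of a point one at a time, never increasing the conditional expected weight of the events that contain it. The events containing the resulting point carry at most a fraction $\eta$ of the total weight.

For (a), give weight one to the events that contain all previous points, and zero to the others. After $T$ steps at most $M\eta^T<1$ events remain.

For (b), give weight $2^c$ to an event that contains $c$ previous points. The total weight grows by a factor of at most $1+\eta$ per step. At the end,
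$$c\le\log_2M+T\log_2(1+\eta)\le3\eta T. \qquad ∎$$

**Proof of Lemma 3.4.** A uniform matrix with $\rho$ rows is injective on a space of dimension $s$ with probability
$$\prod_{i=0}^{s-1}(1-q^{i-\rho}).\tag{1}$$
This exceeds $1/4$ when $s\le\rho$. By a union bound over nonzero vectors, it is also at least $1-q^{s-\rho}$. Apply Lemma 3.3 to the events that the matrix is not injective on a listed subspace.

To compute conditional probabilities, reveal the entries row by row. The completed rows vanish on a known subspace $U$ of the listed subspace. The current row vanishes on $U$ exactly when its unrevealed entries solve a linear system, so Gaussian elimination gives the probability of this event. The dimension of $U$ then stays the same or drops by one, and (1) accounts for the remaining rows. ∎

## B. Supplementary material for Section 4

### B.1. Proofs for HSR

We first recall the condenser of Gabizon & Raz (2008). Identify $\mathbb F^n$ with the polynomials of degree less than $n$.

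**Lemma B.1.** *Let $U\subseteq\mathbb F^n$ have dimension $s\ge1$. For all but at most $ns^2$ elements $\alpha$ of any extension field, the map $u\mapsto(u(\alpha),u(\alpha^2),\dots,u(\alpha^s))$ is injective on $U$.*

**Proof.** Choose a basis $u_1,\dots,u_s$ with degrees $\delta_1<\dots<\delta_s$. In the expansion of $\det(u_j(X^i))_{i,j\le s}$, a permutation $\sigma$ contributes a term of degree $\sum_ii\,\delta_{\sigma(i)}$. The identity is the unique maximizer of this sum. The determinant is therefore a nonzero polynomial of degree at most $ns^2$, and every $\alpha$ that is not a root works. ∎

**Proof of Lemma 4.1.** We first construct a list of $\Delta\times n$ matrices $Z$ such that, on every subspace of dimension $\Delta$, one of them is injective.

Let $\ell\ge1$ be minimal with $q^\ell>n\Delta^2$. Then $q^\ell\le qn\Delta^2\le n^7$. Letting $\alpha$ range over the field of order $q^\ell$, Lemma B.1 gives at most $n^7$ linear maps $\mathbb F^n\to\mathbb F^{\ell\Delta}$. One of them is injective on any given subspace of dimension $\Delta$.

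The space $\mathbb F^{\ell\Delta}$ has at most $q^{\ell\Delta^2}\le n^{7\Delta^2}$ subspaces of dimension $\Delta$. Apply Lemma 3.4(a) to all of them, and compose the two lists. This gives $n^{O(1)}$ matrices $Z$ in time $n^{O(\Delta^2)}$.

For each $Z$ of rank $\Delta$, output an $(n-\Delta)\times n$ matrix $R$ whose kernel is the row space $\mathrm{row}(Z)$.

Let $W$ have dimension $n-\Delta$. Its annihilator $W^\perp$ has dimension $\Delta$, so some $Z$ is injective on it. This $Z$ has rank $\Delta$, and
$$(\mathrm{row}(Z)+W)^\perp=\ker Z\cap W^\perp=\{0\}.$$
Thus $\mathrm{row}(Z)+W=\mathbb F^n$. The two dimensions add up to $n$, so the sum is direct. The corresponding $R$ is injective on $W$. ∎

**Proof of Theorem 4.2.** By Lemma 3.2, it suffices to construct $k^{O(1)}$ matrices with $N=k^2$ columns and to multiply them on the right by each $S_f$.

If $q>k^4$, Lemma B.1 with $s=k$ gives the required list, using any $k^4+1$ elements of $\mathbb F$. So assume $q\le k^4$. For $k$ below an absolute constant, use Lemma 3.4(a) directly. We may now assume that $k$ is large.

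Put $L=\ln k$. Choose powers of two $B\in[kL^2,2kL^2)$ and $P\in[\sqrt L,2\sqrt L)$, and set
$$g=\lceil\sqrt k/L^2\rceil,\qquad \Delta=P\bigl(g+\log_2(4P)\bigr)=O(\sqrt k/L^{3/2}).$$
Fix $I\subseteq[N]$ with $|I|=k$. All lists below are independent of $I$. We show that some choice from them works for $I$.

*Step 1: hash.* Take $h:[N]\to[B]$ from the pairwise independent family. The expected number of elements of $I$ that share a bucket with another element is at most $k^2/B\le k/L^2$. Fix an $h$ for which this number is at most $k/L^2$.

Put $I'=h(I)$ and $r=|I'|$. Then $S_h(\mathbb F^I)=\mathbb F^{I'}$. The space
$$U=\mathbb F^I\cap\ker S_h$$
has dimension $k-r\le k/L^2$, and it has a basis of vectors of the form $e_i-e_{i'}$.

For each $r\in[k-k/L^2,k]$, at most $N^{2k/L^2}=e^{4k/L}$ subspaces have such a basis of size $k-r$. Apply Lemma 3.4(a) to them. We obtain $O(k)$ *collision matrices* $C$ with $k-r$ rows, one of which is injective on $U$. If $r=k$, use the empty matrix.

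*Step 2: split.* Take $\pi:[B]\to[P]$ from the pairwise independent family. Put $I'_t=I'\cap\pi^{-1}(t)$ and $r_t=|I'_t|$. Since
$$\mathbb E\sum_{t=1}^P(r_t-r/P)^2\le r\le k,$$
we can fix a $\pi$ with $|r_t-r/P|\le\sqrt k$ for all $t$.

Call $(m_1,\dots,m_P)$ *admissible* if each $m_t$ is a multiple of $g$ in the interval $[r/P-\sqrt k,\ r/P+\sqrt k+g]$ and $\sum_tm_t\le r+Pg$. The rounded loads $m_t=g\lceil r_t/g\rceil$ are admissible. For a given $r$, the number of admissible tuples is at most
$$(2L^2+2)^P=\exp(O(\sqrt L\ln L))=k^{o(1)}.\tag{2}$$
For large $k$, all their entries lie between $1$ and $2k/P$.

For each integer $1\le m\le2k/P$, list the coordinate subspaces of $\mathbb F^B$ of dimension at most $m$. Their number is at most
$$\left(\frac{eBP}{2k}\right)^{2k/P}=\exp\left(O\!\left(\frac{k\ln L}{\sqrt L}\right)\right)=2^{o(k)}.\tag{3}$$
Apply Lemma 3.4(b) with $\eta=1/(4P)$ and $T=4Pk$. This gives matrices $G_{m,1},\dots,G_{m,T}$, each with $m+\log_2(4P)$ rows.

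Let $\Pi_t$ set to zero the coordinates outside $\pi^{-1}(t)$. For an admissible tuple and a single index $\tau\in[T]$, form a *bucket matrix* $G$ by stacking
$$G_{m_1,\tau}\Pi_1,\ \dots,\ G_{m_P,\tau}\Pi_P.$$
The stack has at most $r+\Delta$ rows. Pad it with zero rows to exactly $r+\Delta$.

Now take the tuple of rounded loads. For each $t$, the matrix $G_{m_t,\tau}$ fails to be injective on $\mathbb F^{I'_t}$ for at most $3T/(4P)$ indices $\tau$. Some $\tau$ therefore works for all $P$ pieces at once. The resulting $G$ is injective on $\mathbb F^{I'}$.

*Step 3: repair.* The matrix
$$A_0=\begin{pmatrix}C\\ GS_h\end{pmatrix}$$
has $k+\Delta$ rows, and it is injective on $\mathbb F^I$. Indeed, suppose that $x\in\mathbb F^I$ and $A_0x=0$. Step 2 gives $S_hx=0$, so $x\in U$, and Step 1 then gives $x=0$.

Hence $A_0(\mathbb F^I)$ is a subspace of $\mathbb F^{k+\Delta}$ of dimension $k$. Lemma 4.1, with $n=k+\Delta$, gives a *repair matrix* $R$ that is injective on it. The matrix $RA_0$ has $k$ rows, and its columns in $I$ are independent.

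*Size and time.* There are $k^{O(1)}$ choices for each of $h$, $r$, $C$, $\pi$, $\tau$ and $R$. By (2), the same holds for the tuple $(m_t)$. The list therefore has $k^{O(1)}$ members.

The search in Step 1 takes time $e^{O(k/L)}$. The search in Step 2 takes time $2^{o(k)}$ by (3). The search in Step 3 takes time
$$(k+\Delta)^{O(\Delta^2)}=e^{O(k/L^2)}.$$
All three are $2^{o(k)}$.

Finally, each row space has at most $q^k$ points, and each point is computed in $O(kd)$ operations. ∎

**Proof of Corollary 4.3.** Factor each $v_i$ into primes, and represent feature $i$ by one digit in base $p$ for each prime factor $p$, counted with multiplicity. There are at most $d\log_2v$ digits.

Put $k=\lfloor\log_2(1/\varepsilon)\rfloor$. A required combination prescribes $k_p$ digits in base $p$, where $\prod_pp^{k_p}\le1/\varepsilon$. It therefore prescribes at most $k$ digits in total.

Apply Lemma 3.2 to the set of all digits, adding dummy digits if there are fewer than $k$. For each tuple $(k_p)_{p\le v}$ with $\prod_pp^{k_p}\le1/\varepsilon$, take the Cartesian product over $p$ of $p$-ary covering arrays of strength $k_p$ on $k^2$ columns. These come from Theorem 4.2, the strengths zero and one being trivial. A digit in base $p$ takes its value from the $p$-ary array, in the column to which it is hashed.

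For the correct tuple and an injective hash, the required combination appears. There are $k^{O_v(1)}$ tuples, and each product has at most $\varepsilon^{-1}k^{O_v(1)}$ points. The size and time bounds follow. ∎

### B.2. Proofs for NHC

**Proof of Theorem 4.5.** Every target is nonempty, so we may assume $\varepsilon\ge q^{-k}$. Recall that $K=\lceil k\log_2q\rceil$.

*Step 1: nested hashing.* Define $t_1=64$ and $t_{j+1}=2^{\sqrt{t_j}}$. These are powers of two, and $\sum_jt_j^{-1/2}<1/4$. Let $J$ be the first index with $t_J\ge8k$, so that $J=O(\log^*k)$. Replace $t_J$ by the least power of two that is at least $8k$, which does not increase it. Put
$$b_j=\lceil\log_2k\rceil+\log_2t_j,\qquad\text{so that}\qquad kt_j\le2^{b_j}<2kt_j.$$

Compose the maps of Lemma 3.2 with the pairwise independent maps $[k^2]\to\{0,1\}^{b_J}$. This gives a family of $k^{O(1)}\log d$ maps $h$.

Fix a $k$-set $I$. Its *level-$j$ classes* are the groups of elements whose hashes share their first $b_j$ bits. Take a map from Lemma 3.2 that is injective on $I$, followed by a random pairwise independent map.

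The expected number of elements in non-singleton level-$j$ classes is at most $k/t_j$. By Markov's inequality, this number exceeds $k/\sqrt{t_j}$ with probability at most $t_j^{-1/2}$. A collision at level $J$ has probability at most $1/16$. We can therefore fix an $h$ with the following two properties.

- For $j<J$, at most $k/\sqrt{t_j}$ elements lie in non-singleton level-$j$ classes.
- All level-$J$ classes are singletons.

Order $I$ lexicographically by hash value and identify it with $[k]$. All classes are now intervals. Since $\mathcal E$ is closed under permutations, the target in this order is still some $E\in\mathcal E$.

*Step 2: the tests.* Let $H_j\subseteq\mathbb Z_q^k$ be the subgroup of vectors that are constant on level-$j$ classes, and put $H_0=\{0\}$. Then
$$H_0\subseteq H_1\subseteq\dots\subseteq H_J=\mathbb Z_q^k.$$
For $u\in\mathbb Z_q^k$, define
$$p_j(u)=\frac{|E\cap(u+H_j)|}{|H_j|}.$$
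Thus $p_J\ge\varepsilon$, and $p_0$ is the indicator of $E$.

A table $y:\{0,1\}^{b_j}\to\mathbb Z_q$ defines a vector $\hat y\in H_j$, by giving each class the entry indexed by its prefix. A uniform table gives a uniform element of $H_j$. Hence
$$\mathbb E_y\,p_{j-1}(u+\hat y)=p_j(u).\tag{4}$$

A *level-$j$ test* is a set of tables of the form
$$\mathcal T=\{y:\ p_{j-1}(u+\hat y)\ge2^{-s}\},\qquad u\in\mathbb Z_q^k,\quad s\in\{0,\dots,K\},\tag{5}$$
arising from any $I$, any $E$, and any $h$ with the two properties of Step 1.

*Step 3: there are only $2^{O(k)}$ tests.* Call every level-one class *active*. For $j\ge2$, call a level-$j$ class active if the level-$(j-1)$ class containing it is not a singleton.

An inactive class is a singleton class already at level $j-1$. Changing its value adds an element of $H_{j-1}$ to $\hat y$, which leaves $p_{j-1}(u+\hat y)$ unchanged. We may therefore set $\hat y$ to zero on inactive classes in (5). Their prefixes play no role.

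Consequently, a test is determined by the following data:

- the target $E$, the vector $u$ and the integer $s$;
- the interval partition of $[k]$ at level $j$, and at level $j-1$ if $j\ge2$;
- the set of prefixes of the active classes, which are assigned to these classes in lexicographic order.

The first two items allow at most $2^{ck}q^k(K+1)4^k$ choices. For $j=1$, the third allows at most $2^{128k}$ choices.

For $j\ge2$, put $w=\sqrt{t_{j-1}}$. There are at most $k/w$ active classes and fewer than $2k\,2^w$ possible prefixes. The third item then allows at most
$$(2e\,w\,2^w)^{k/w}=2^{O(k)}$$
choices, with a constant independent of $j$.

We can list all these descriptions without knowing $I$. Each describes a set that depends on at most $k$ table entries. Its density and its conditional probabilities can therefore be computed in time $2^{O(k)}$.

Apply Lemma 3.3(a) to the complements of the listed sets of density at least $2^{-a}$. For each $j$ and each $0\le a\le K$, this gives a set $Y_{j,a}$ of $O(k2^a)$ tables that meets all of them. For $a=0$ any single table suffices. The total time is $2^{O(k)}$.

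*Step 4: choosing the tables.* Start from $u_J=0$ and go down from $j=J$ to $j=1$. Suppose that $p_j(u_j)>0$.

Every nonzero value $p$ of $p_{j-1}$ lies in $[2^{-K},1]$. Hence every value satisfies
$$p\le\sum_{s=0}^K2^{1-s}\,\mathbb I\{p\ge2^{-s}\}.$$
By (4), for some $s$ the test (5) with $u=u_j$ has density
$$\beta\ge\frac{2^s\,p_j(u_j)}{2(K+1)}.$$

This test is nonempty and depends on at most $k$ entries. So $a_j=\lceil\log_2(1/\beta)\rceil$ lies in $\{0,\dots,K\}$. Choose $y_j\in Y_{j,a_j}$ in the test, and put $u_{j-1}=u_j+\hat y_j$, now using the actual table entries on all classes. Since $1/\beta>2^{a_j-1}$,
$$p_{j-1}(u_{j-1})\ge2^{-s}\ge\frac{p_j(u_j)}{2(K+1)\beta}\ge\frac{2^{a_j}}{4K+4}\,p_j(u_j).$$

After $J$ steps,
$$1\ge p_0(u_0)\ge\frac{\varepsilon\,2^{\sum_ja_j}}{(4K+4)^J}>0.$$
Thus $u_0=\sum_j\hat y_j$ lies in $E$, and $(a_j)$ satisfies the condition in line 3 of Algorithm 2. The algorithm therefore outputs a point whose restriction to $I$ is $u_0$.

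*Size and time.* For each $h$ there are at most $(K+1)^J$ tuples $(a_j)$. Each contributes at most
$$\prod_jO(k2^{a_j})\le O(k)^J(4K+4)^J/\varepsilon$$
points. The total size is $\varepsilon^{-1}k^{O(J)}\log d$. Since $1/\varepsilon\le q^k$ and $k^{O(J)}=2^{O(k)}$, the points are listed in time $2^{O(k)}d\log d$. ∎

**Proof of Corollary 4.6.** The $q^k$ balls of radius $r$ in $\Sigma^k$ form a permutation-invariant family, and each has density $V(k,r)/q^k$. Theorem 4.5 gives (a), with some factor $\Gamma_0$ that does not depend on $r$.

For (b), concatenate these designs for $r=k,k-1,\dots,0$. If $r=\mathtt{CR}^*_m(k)$, then $m\ge q^k/V(k,r)$. The designs down to radius $r$ have at most
$$(k+1)\Gamma_0\,q^k/V(k,r)\le(k+1)\Gamma_0\,m$$
points in total. Take $\Gamma=(k+1)\Gamma_0$. ∎

**Proof of Corollary 4.7.** A side $A_i\ne\Sigma$ has density at most $1-1/q\le e^{-1/q}$. A box of density at least $\varepsilon$ therefore has at most
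$$k=\min\{d,\lceil q\ln(1/\varepsilon)\rceil\}$$
such sides. The boxes of density at least $\varepsilon$ in $\Sigma^k$ form a permutation-invariant family of at most $2^{qk}$ sets. Apply Theorem 4.5 to this family. ∎
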